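\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\A}{\mathcal{A}_P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{A short proof of the uniqueness of the profile of a poset code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we give a short proof of a theorem of Firer and Pinheiro:
for any finite poset $P$, all maximal $P$-decompositions of a linear code
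over a finite field have the same profile, up to the order of the
components. The original argument assumes that an isometry takes
components into components, which need not happen. We instead read the
result off the diagonal of one triangular matrix. The proof also shows
that the supports of the components are unique up to an automorphism of
$P$. We then express the minimal complexity of syndrome decoding of a
non-zero code, as defined by those authors, in terms of the profile.
\end{abstract}

\section{Introduction}

Brualdi, Graves and Lawrence \cite{brualdi} associated a metric on $\F^n$
to each partial order $P$ on the coordinates. An anti-chain gives the
Hamming metric, for which the decomposition of a code into indecomposable
summands goes back to Slepian \cite{slepian}. For hierarchical posets,
Felix and Firer \cite{felix} showed that every linear code is equivalent
to a direct sum of codes, each supported on a single level.

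For a general poset, Firer and Pinheiro \cite{fp} introduced maximal
$P$-decompositions. Their main structural result \cite[Theorem~1]{fp} says
that the lengths and dimensions of the components, the \emph{profile},
depend only on the code and the poset. The two proofs known to us, in
\cite{fp} and \cite[Theorem~1]{pf}, both write the image of a component
under an isometry as the sum of its intersections with the components of
another decomposition. This step already fails for $n=2$
(Example~\ref{ex}). The statement is of Krull--Schmidt type, so one could
repair the proof by setting up a suitable category, showing that
indecomposable objects have local endomorphism rings, and cancelling
summands by induction. Results of this kind for poset representations and
for matrix problems are found in \cite{hlw} and \cite{serg}.

In this work we prove the theorem directly, for every finite poset and
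every finite field, with no cancellation and no induction. Up to a
permutation, an isometry is a triangular matrix. If we pass from a
component with support $J$ to a component of the other decomposition with
support $K$, and then return, we get a triangular matrix whose diagonal is
the indicator of $J\cap K$. Irreducibility forces this set to be empty or
all of $J$, so the supports match each other. The whole argument consists
of Lemma~\ref{key} and the proof of Theorem~\ref{main}.

The ingredients are classical. The round trip between two summands comes
from the usual proof of the Krull--Schmidt theorem, taking an idempotent
power is a form of Fitting's lemma, and (\ref{U}) is the standard formula
for conjugating two idempotents that agree modulo the radical. In the
Hamming case, components are likewise detected by the diagonal matrices
that preserve the code \cite{randriam}. Our contribution is to combine
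these ingredients so that the matching of supports replaces the
cancellation argument.

\section{Posets and poset metrics}

Let $P=([n],\preceq)$ be a poset, where $[n]=\{1,\ldots,n\}$. We label it
so that $i\preceq j$ implies $i\le j$. For $X\subseteq[n]$, let
$\langle X\rangle$ be the set of elements lying below or equal to some
element of $X$, and write $\langle j\rangle$ for $\langle\{j\}\rangle$.
For two posets on $[n]$, the notation $P\le Q$ means that every relation
of $P$ holds in $Q$.

\subsection{Poset metrics}

Vectors of $\F^n$ are columns, $e_1,\ldots,e_n$ is the canonical basis,
and a \emph{code} is a subspace of $\F^n$. We put
$\supp(x)=\{i\mid x_i\ne0\}$, and the support of a code is the union of
the supports of its words. The \emph{$P$-weight} of $x$ is
$|\langle\supp(x)\rangle|$, and the \emph{$P$-distance} between $x$ and
$y$ is the weight of $x-y$.

For $X\subseteq[n]$, let $V_X=\spn\{e_i\mid i\in X\}$, and let $E_X$ be
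the diagonal matrix with $1$ in the positions of $X$ and $0$ elsewhere.

\subsection{Linear isometries and triangular matrices}

Let $\A$ be the set of $n\times n$ matrices $A$ over $\F$ with $A_{ij}=0$
whenever $i\npreceq j$. It is an algebra of upper triangular matrices and
contains every $E_X$. Writing $\diag(A)$ for the diagonal part of $A$, we
have
\begin{equation}\label{diag}
\diag(AB)=\diag(A)\diag(B)\qquad(A,B\in\A).
\end{equation}
The matrices in $\A$ with no zero on the diagonal form a finite group
$\Delta_P$. An automorphism $\sigma$ of $P$ gives a map
$T_\sigma(x)=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$, which preserves
weights and normalizes $\Delta_P$.

Let $G_P$ be the group of linear isometries of the $P$-distance. Two codes
are \emph{equivalent} if an element of $G_P$ takes one onto the other. The
description of $G_P$ below is due to Panek, Firer, Kim and Hyun
\cite{groups} and is also used in \cite{fp}. We include a proof only for
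completeness.

\begin{proposition}\label{iso}
We have $\Delta_P\subseteq G_P$, and for each $T\in G_P$ there is an
automorphism $\sigma$ of $P$ with $T_\sigma T\in\Delta_P$.
\end{proposition}

\begin{proof}
If $A\in\Delta_P$, then $\supp(Ax)\subseteq\langle\supp(x)\rangle$. So
neither $A$ nor $A^{-1}$ increases weights, and $A\in G_P$.

Let $T\in G_P$. As $\det T\neq0$, some permutation $\sigma$ satisfies
$\sigma(j)\in\supp(Te_j)$ for all $j$. Thus
$\langle\sigma(j)\rangle\subseteq\langle\supp(Te_j)\rangle$, and the
latter set has $|\langle j\rangle|$ elements. Summing the sizes over $j$
shows that all these inclusions are equalities. If $i\prec j$, then
$|\langle\sigma(i)\rangle|<|\langle\sigma(j)\rangle|$, so
$\sigma(j)\notin\supp(Te_i)$. Hence $T(e_i+e_j)$ is non-zero at
$\sigma(j)$. Its weight is $|\langle\sigma(j)\rangle|$, so it is supported
in $\langle\sigma(j)\rangle$, and therefore so is $Te_i$. This gives
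$\sigma(i)\preceq\sigma(j)$. Since $\sigma^{-1}$ is a power of $\sigma$,
the map $\sigma$ is an automorphism. Finally,
$(T_\sigma T)_{ij}=T_{\sigma(i)j}$ vanishes unless
$\sigma(i)\preceq\sigma(j)$, that is, unless $i\preceq j$.
\end{proof}

\section{Decompositions and profiles}

\begin{definition}
A \emph{$P$-decomposition} $\mathcal C'$ of a code $C$ is an expression
$C'=C'_1\oplus\cdots\oplus C'_r$, where $C'$ is equivalent to $C$ and the
\emph{components} $C'_1,\ldots,C'_r$ are non-zero codes with pairwise
disjoint supports. We also put $C'_0=V_{[n]\setminus\supp(C')}$. The
\emph{profile} of $\mathcal C'$ is
$[(n'_0,k'_0),\ldots,(n'_r,k'_r)]$, where $n'_i=|\supp(C'_i)|$ and
$k'_i=\dim C'_i$.
\end{definition}

Note that a component with support $J$ equals $E_J(C')$.

\begin{definition}\label{irr}
A non-zero code $D$ with support $J$ is \emph{$P$-irreducible} if, for
every $U\in\Delta_P$ with $U(V_J)=V_J$, the code $U(D)$ has support $J$
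and is not a direct sum of two non-zero codes with disjoint supports. A
$P$-decomposition is \emph{maximal} if all its components are
$P$-irreducible.
\end{definition}

\begin{remark}
In \cite[Definitions 5 and 6]{fp}, irreducibility is tested against all of
$G_P$. Definition~\ref{irr} asks for less. Hence a decomposition that is
maximal in the sense of \cite{fp} is maximal here, and Theorem~\ref{main}
below contains \cite[Theorem~1]{fp}.
\end{remark}

\begin{remark}\label{exist}
Suppose that a component $D$ with support $J$ violates
Definition~\ref{irr} for some $U$. The matrix $UE_J+(I-E_J)\in\Delta_P$
agrees with $U$ on $D$ and fixes the other components. So we may
\emph{refine} the decomposition, replacing $D$ by a code with smaller
support or by two summands of $U(D)$. This increases $r+n'_0$, which is at
most $n$. Therefore repeated refinement always ends in a maximal
$P$-decomposition. In particular, a decomposition that has no refinement,
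as in \cite[Definition~9]{pf}, is maximal here too.
\end{remark}

The next example shows why components cannot be matched simply by taking
their images.

\begin{example}\label{ex}
Let $P$ be the chain $1\prec2$. Then
$\F^2=\spn\{e_1\}\oplus\spn\{e_2\}$ is a maximal $P$-decomposition
(compare \cite[Example~4]{fp}). The isometry
$T(x_1,x_2)=(x_1+x_2,x_2)$ preserves $\F^2$ and sends the second component
to $\spn\{e_1+e_2\}$, which meets both components in $\{0\}$. This image
is neither contained in a component nor the sum of its intersections with
the components. Thus the step mentioned in the introduction fails, as does
Corollary~1 of \cite{fp} and of \cite{pf}.
\end{example}

Irreducibility will be used only through the following lemma.

\begin{lemma}\label{key}
Let $D$ be a $P$-irreducible code with support $J$. Suppose that $M\in\A$
maps $D$ into $D$ and $V_J$ into $V_J$, and that $\diag(M)=E_X$ with
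$\emptyset\ne X\subseteq J$. Then $X=J$.
\end{lemma}

\begin{proof}
Since $\A$ is finite, $M^a=M^{a+b}$ for some $a,b\ge1$. Replacing $M$ by
$M^{ab}$, which satisfies the same hypotheses, we may assume $M^2=M$.
Write $E=E_X$ and
\begin{equation}\label{U}
U=EM+(I-E)(I-M).
\end{equation}
By (\ref{diag}) we have $\diag(U)=I$, so $U\in\Delta_P$. Also
$U(V_J)=V_J$, since $E$ and $M$ map $V_J$ into itself. From $EU=EM=UM$ we
get $EU(D)\subseteq U(D)$, that is,
\[
U(D)=EU(D)\oplus(I-E)U(D).
\]
By irreducibility $U(D)$ has support $J$, so the two summands have
supports $X$ and $J\setminus X$, and one of them is zero. Hence $X=J$.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be a poset on $[n]$ and $C\subseteq\F^n$ a linear code. Let
$\mathcal C'$ and $\mathcal C''$ be maximal $P$-decompositions of $C$,
with $r$ and $s$ components. Then $r=s$ and, after renumbering
$C''_1,\ldots,C''_r$,
\[
(n'_i,k'_i)=(n''_i,k''_i)\qquad(0\le i\le r).
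\]
Moreover, one automorphism of $P$ takes $\supp(C'_i)$ onto $\supp(C''_i)$
for all $i$.
\end{theorem}

\begin{proof}
Take $T\in G_P$ with $T(C')=C''$, and $\sigma$ as in
Proposition~\ref{iso}. The map $T_\sigma$ permutes coordinates and
normalizes $\Delta_P$, so it takes $\mathcal C''$ to a maximal
$P$-decomposition with the same profile. We may therefore assume
$T\in\Delta_P$.

Let $D'$ be a component of $\mathcal C'$, with support $J$, and let
$j=\max J$. As $T$ is triangular, $(Tx)_j=T_{jj}x_j$ for $x\in D'$. Hence
$j$ lies in the support $K$ of some component $D''$ of $\mathcal C''$. The
matrix
\[
M=E_JT^{-1}E_KT\in\A
\]
maps $V_J$ into $V_J$, and it maps $D'$ into $D'$ by way of $D''$:
\[
D'\xrightarrow{\ E_KT\ }D''\xrightarrow{\ E_JT^{-1}\ }D'.
\]
By (\ref{diag}), $\diag(M)=E_{J\cap K}$. Since $j\in J\cap K$,
Lemma~\ref{key} gives $J\subseteq K$. The restriction of $M$ to $V_J$ is
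then triangular with unit diagonal, hence injective, and so
$\dim D'\le\dim D''$.

The same argument, applied to $T^{-1}$ and $D''$, gives a component of
$\mathcal C'$ whose support contains $K$ and whose dimension is at least
$\dim D''$. Supports of distinct components are disjoint, so this
component is $D'$. Thus $J=K$ and $\dim D'=\dim D''$.

By symmetry, the two decompositions have the same family of supports, and
components with the same support have the same dimension. In particular
$r=s$ and $C'_0=C''_0$.
\end{proof}

Although a given isometry need not match the components, some isometry
does. This corrects \cite[Corollary~1]{fp}.

\begin{corollary}
With the numbering of Theorem~\ref{main}, there is $S\in G_P$ such that
$S(C'_i)=C''_i$ for $0\le i\le r$.
\end{corollary}

\begin{proof}
As above, we may assume that $T\in\Delta_P$ and that $C'_i$ and $C''_i$
have the same support $J_i$. The matrix
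$S=\sum_{i=0}^rE_{J_i}TE_{J_i}$ lies in $\A$ and has the same diagonal as
$T$, so $S\in\Delta_P$. It maps $C'_i$ into $C''_i$, and these spaces have
equal dimensions.
\end{proof}

\subsection{Primary decompositions and complexity}

From now on $C\neq\{0\}$. Following \cite{fp}, the \emph{complexity} of
syndrome decoding attached to a $P$-decomposition $\mathcal C'$ is the
number
\[
\mathcal O(\mathcal C')=\sum_{i=1}^rq^{\,n'_i-k'_i}.
\]
Its minimum over all $P$-decompositions of $C$ is denoted by
$\mathcal O_P(C)$, and a decomposition attaining it is \emph{primary}. Let
$f(\mathcal C')$ be the same sum restricted to the components with
$n'_i>k'_i$.

\begin{proposition}
If $\mathcal C'$ is any maximal $P$-decomposition of a non-zero code $C$,
then $\mathcal O_P(C)=\max\{1,f(\mathcal C')\}$.
\end{proposition}

\begin{proof}
Adding a component with $n'_i=k'_i$ to another component does not change
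the redundancy (length minus dimension) of the latter. Doing so as long as
possible gives a decomposition of complexity $\max\{1,f(\mathcal C')\}$.

Conversely, take any $P$-decomposition and refine it to a maximal one as
in Remark~\ref{exist}. No step increases $f$, because
$q^a+q^b\le q^{a+b}$ for $a,b\ge1$. By Theorem~\ref{main}, the final value
of $f$ is $f(\mathcal C')$. So the initial complexity is at least
$f(\mathcal C')$, and it is clearly at least $1$.
\end{proof}

\subsection{Hierarchical bounds}

The comparison theorem \cite[Theorem~2]{fp} is not affected by
Example~\ref{ex}. We recall it, with essentially its original proof.

\begin{theorem}\label{compare}
If $P\le Q$, then every non-zero code $C$ has a primary $P$-decomposition
that is also a $Q$-decomposition. Hence
$\mathcal O_Q(C)\le\mathcal O_P(C)$.
\end{theorem}

\begin{proof}
Take a primary $P$-decomposition, of the code $T(C)$ say, with $T\in G_P$,
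and take $\sigma$ as in Proposition~\ref{iso}. Applying $T_\sigma$ gives a
decomposition of $T_\sigma T(C)$ with the same profile, and
$T_\sigma T\in\Delta_P\subseteq\Delta_Q\subseteq G_Q$.
\end{proof}

A poset is \emph{hierarchical} if it is partitioned into ordered levels so
that $a\prec b$ exactly when the level of $a$ is lower than that of $b$.
For any hierarchical posets with $P^-\le P\le P^+$,
Theorem~\ref{compare} gives
\[
\mathcal O_{P^+}(C)\le\mathcal O_P(C)\le\mathcal O_{P^-}(C).
\]

\begin{remark}
The hypothesis $P^-\le P$ has to be checked for the lower neighbour
defined in \cite{fp}. If $2\prec3\prec4$ and $1$ is isolated, that
construction puts $1$ below $4$. The code $\spn\{e_1+e_4\}$ then has
minimal complexity $1$ for the neighbour and $q$ for $P$. The hypothesis
does hold if $P$ is cut only where all elements below the cut precede all
elements above it.
\end{remark}

\section{Conclusion}

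The uniqueness of the profile follows from two facts about the matrices in
$\A$: their diagonals multiply, and each idempotent is conjugate to its
diagonal by the explicit matrix (\ref{U}). These facts identify the
supports of the components, up to an automorphism of the poset, and the
equality of dimensions then comes from a single injective map.

\end{document}
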